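\documentclass[11pt]{article}
\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{csquotes}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Alg}{\ensuremath{\mathtt{Alg}}}
\newcommand{\OPT}{\ensuremath{\mathtt{OPT}}}
\newcommand{\FitF}{\ensuremath{\mathtt{FitF}}}
\newcommand{\Tok}{\ensuremath{\mathtt{Tok}}}
\newcommand{\OrdTok}{\ensuremath{\mathtt{OrdTok}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Ex}{\mathbb{E}}

\title{Online Paging without a Good Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online \emph{paging} with $M$ predictors, each of which announces in every round when the requested page will be requested next.
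The known guarantees for this setting depend on the accuracy of the best predictor.
We allow every predictor to be wrong most of the time and count only the number $\eta$ of rounds in which \emph{all} of them are wrong.
Our main result determines the optimal cost in terms of this error.
Up to lower order terms, it is
\[
M \cdot \OPT + \eta \quad \text{if } \eta \leq \OPT
\qquad \text{and} \qquad
\Big( M + 1 + \ln \frac{\eta}{\OPT} \Big) \cdot \OPT \quad \text{otherwise.}
\]
A randomized algorithm attains this bound for every cache size $k$, and as $k \to \infty$, no algorithm does better for any $M$ and any ratio $\eta / \OPT$.
In particular, if some predictor is right in each round, then the optimal competitive ratio for large caches is exactly $M$.

Reading all the predictions is essential.
An algorithm that reads $q < M$ of them per round has competitive ratio at least $(1 - q/M) \ln k - O(1)$, even if $\eta = 0$.
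\end{abstract}

\section{Introduction}

The performance of a cache depends on how well it anticipates which of its items will be needed again soon.
Machine learned models are increasingly used for this task, and a system may have several of them at its disposal: one that recognizes loops, another that recognizes scans, and so on.
A real workload interleaves such patterns.
It may then happen that nearly every request is understood by some model, although no model understands more than a small part of the workload.

We study this situation in the \emph{paging} problem \cite{ST85}.
There are $n$ pages and a cache with room for $k < n$ of them.
In each round $t \in [T]$, a page $\sigma_t \in [n]$ is requested.
If it does not belong to the current cache $C_t$, then the algorithm \Alg{} suffers a \emph{miss} and replaces a page of its choice by $\sigma_t$.
We write $\cost(\Alg)$ for the expected number of misses.
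The input is fixed by an oblivious adversary, and all algorithms start with the same cache $C_1$.

\subparagraph*{NAT and the Offline Optimum.}
Following Emek, Kutten, and Shi \cite{EKS21}, we append the virtual requests $\sigma_{T + i} = i$ for $i \in [n]$.
The \emph{next arrival time (NAT)} of page $i$ after time $0 \leq t \leq T$ is
\[
A_t(i) \, = \, \min \{ t' > t \mid \sigma_{t'} = i \} \, .
\]
The offline algorithm \FitF{} always evicts the cached page with the largest NAT.
It is optimal, no matter how it chooses among the pages that have no further real request \cite{Bel66}.
Its cost is denoted by $\OPT$.

\subparagraph*{Regret and Competitiveness.}
The \emph{regret} of \Alg{} is $\cost(\Alg) - \OPT$, and it is \emph{vanishing} if it is $o(T)$.
We say that \Alg{} is \emph{$\alpha$-competitive} on a class of instances if $\cost(\Alg) \leq \alpha \cdot \OPT + \beta$ throughout the class, where $\beta$ does not depend on $T$, the requests, or the predictions.
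Without predictions, the optimal randomized competitive ratio is the harmonic number $H_k$ \cite{FKL91, MS91}.

\subsection{Ensembles of Machine Learned Predictions}

In each round $t \in [T]$, each of $M \geq 1$ \emph{NAT predictors} $j \in [M]$ produces an integer $a_t^j \in (t, T + n]$.
Predictor $j$ is \emph{right} in round $t$ if $a_t^j = A_t(\sigma_t)$ and \emph{wrong} otherwise.
Let $\eta^j$ be the number of rounds in which $j$ is wrong and let $\eta^{\min} = \min_j \eta^j$.
This model with multiple predictors was introduced in \cite{EKS21}, where a vanishing regret is obtained under the \emph{good predictor assumption} $\eta^{\min} = o(T)$.

\subparagraph*{Collective Error.}
The good predictor assumption asks a single model to be right almost always, which leaves no role for the others.
We measure the ensemble as a whole, by its \emph{collective error}
\begin{equation} \label{eq:eta}
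\eta \, = \, \big| \{ t \in [T] : a_t^j \neq A_t(\sigma_t) \text{ for every } j \in [M] \} \big| \, .
\end{equation}
Clearly $\eta \leq \eta^{\min}$, and the gap can be linear in $T$.
For example, if each round is assigned to one predictor that is right in it, then $\eta = 0$, while $\eta^{\min}$ can be $(1 - 1/M) T$.
The assignment is chosen by the adversary and need not follow any learnable pattern.
Definition~\eqref{eq:eta} also covers a single model that outputs its $M$ most likely guesses, in which case $\eta$ is its top-$M$ classification error.
Our research question is the following.

\begin{displayquote}
What is the smallest cost that an online algorithm can guarantee as a function of $\OPT$, the number of predictors, and their collective error?
\end{displayquote}

\subparagraph*{Access Models.}
Unless stated otherwise, we work in the \emph{full information} access model, where \Alg{} reads all $M$ predictions in every round.
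In the \emph{$q$-query} access model, \Alg{} chooses at most $q$ of the predictions of the current round and never sees the others.
The case $q = 1$ is the \emph{bandit} access model of \cite{EKS21}.
In all models, the predictions of a round are read after its eviction.

\subsection{Our Contribution}

Our first contribution is an online algorithm $\Tok_b$ with a parameter $b \in (0, 1]$.
It is deterministic when $b = 1$.

\begin{theorem} \label{thm:upper}
For every $b \in (0, 1]$ and every instance with $M$ predictors,
\[
\cost(\Tok_b) \, \leq \, \Big( M + \ln \frac{1}{b} \Big) \cdot \OPT + b \cdot (\eta + k) \, .
\]
\end{theorem}

The best choice of $b$ leads to the function
\[
\varphi(\gamma) \, = \, \min_{0 < b \leq 1} \Big( \ln \frac{1}{b} + b \gamma \Big)
\, = \,
\begin{cases}
\gamma & \text{if } 0 \leq \gamma \leq 1 \\
1 + \ln \gamma & \text{if } \gamma > 1
\end{cases} \, .
\]
We prove that the resulting curve is optimal at each of its points.
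Let $\rho_k(M, \gamma)$ be the best competitive ratio that randomized algorithms can achieve, for all $n$, on instances with cache size $k$, $M$ predictors, and $\eta \leq \gamma \cdot \OPT$.
Let $\rho_k^{\mathrm{det}}(M, \gamma)$ be its deterministic counterpart.

\begin{theorem} \label{thm:exact}
For every $M \geq 1$ and $\gamma \geq 0$,
\[
\lim_{k \to \infty} \rho_k(M, \gamma) \, = \, M + \varphi(\gamma)
\qquad \text{and} \qquad
\lim_{k \to \infty} \rho_k^{\mathrm{det}}(M, \gamma) \, = \, M + \gamma \, .
\]
The upper bounds hold for every $k$, and the lower bounds hold even if an additive term of $o(T)$ is allowed.
Moreover, $\rho_k(M, \gamma) = \Theta(\min \{ M + \log(1 + \gamma), \log k \})$ for all $k \geq 2$.
\end{theorem}

Thus, each additional predictor costs exactly one $\OPT$, and it saves one $\OPT$ for every factor of $e$ by which it reduces the collective error, as long as this error exceeds $\OPT$.

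The algorithm does not have to know in advance the right value of $b$ or which predictors are worth their price.
For a nonempty \emph{committee} $J \subseteq [M]$ and a \emph{quorum} $1 \leq r \leq |J|$, let $\eta_{J, r}$ be the number of rounds in which fewer than $r$ members of $J$ are right.
As in \cite{EKS21}, the following algorithm is given $T$.

\begin{theorem} \label{thm:committee}
There exists a randomized online algorithm whose cost is at most
\[
\min_{J, r} \Big( \Big\lfloor \frac{|J|}{r} \Big\rfloor + \varphi \Big( \frac{\eta_{J, r}}{\OPT} \Big) \Big) \cdot \OPT
\, + \, O \Big( k + \sqrt{k T (M + \log T)} \Big) \, ,
\]
where the first term is taken to be $0$ if $\OPT = 0$.
\end{theorem}

Committees of size one give regret $\OPT \cdot \varphi(\eta^{\min} / \OPT) + o(T)$.
This replaces the term $O(\eta^{\min})$ of \cite{EKS21} by the optimal one, which is logarithmic in $\eta^{\min}$ once $\eta^{\min} > \OPT$.
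Taking $J = [M]$ gives a sharp threshold.

\begin{corollary} \label{cor:quorum}
If at least $r$ of the $M$ predictors are right in all but $o(T)$ rounds, then cost $\lfloor M / r \rfloor \cdot \OPT + o(T)$ is achievable, and no smaller factor is achievable for all cache sizes.
In particular, this assumption yields a vanishing regret for all cache sizes if and only if $r > M / 2$.
\end{corollary}

In Theorem~\ref{thm:ordinal}, we extend the upper bound to predictions that are only in the right order, rather than exact.

Under the good predictor assumption, bandit access suffices for a vanishing regret \cite{EKS21}.
Our last result shows that collective accuracy behaves differently.
If even one prediction per round is withheld, then no competitive ratio independent of $k$ is possible.

\begin{theorem} \label{thm:bandit}
Let $k \geq 2$ and $q < M$.
In the $q$-query access model, every randomized online algorithm has competitive ratio at least $(1 - q / M) \cdot H_{\lfloor k / 2 \rfloor}$ on instances with $\eta = 0$.
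\end{theorem}

\subsection{Related Work and Discussion}

The closest work is that of Emek, Kutten, and Shi \cite{EKS21}.
For a single predictor, they bound the regret by $5k$ plus six times a refined count of its errors.
For $M$ predictors with full information access, they obtain regret $O(\eta^{\min} + k + \sqrt{k T \log M})$.
Eli\'{a}\v{s}, Kaplan, Mansour, and Moran \cite{EKMM24} obtain bounds that do not depend on $T$ for \emph{explicit} predictors, which announce a whole request sequence in advance.
Co\c{s}a and Eli\'{a}\v{s} \cite{CE25} study bandit access for metrical task systems.
These works compare with the best predictor or, in \cite{CE25}, with a combination that switches predictors a bounded number of times.

Paging with a single NAT predictor was introduced by Lykouris and Vassilvitskii \cite{LV21} and developed in \cite{Roh20, Wei20, CZT26}; see also the recent preprint \cite{OCRS26}.
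The main bounds of \cite{LV21, Roh20, Wei20, CZT26} are stated in terms of the $L_1$ error, which a single wrong prediction can make as large as $\Omega(T)$.
A logarithmic dependence on the error is known for that measure \cite{Roh20}, for predicted cache states \cite{ACE20}, and for one of the two error types of one-bit predictions \cite{ABE23}.
We are not aware of an earlier exact trade-off for the number of wrong NAT predictions, even when $M = 1$.

Gollapudi and Panigrahi \cite{GP19} study ski rental given several predictions, one of which is right.
Benchmarks that may follow a different predictor in every step are considered by Anand, Ge, Kumar, and Panigrahi \cite{AGKP22}, who lose a factor of $O(\log M)$ for covering problems including fractional caching, and by Antoniadis et al.\ \cite{ACE23}, who lose a factor of $O(M^2)$ for metrical task systems.
Their predictors suggest actions, so the benchmark has $M$ options in each step.
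In our setting, the right information about the $k$ cached pages can be distributed among the predictors in $M^k$ ways, and no predictor needs to suggest a good eviction.
Indeed, Theorem~\ref{thm:exact} rules out a ratio of $O(\log M)$.

Our algorithm builds on several known ideas.
It creates a \emph{token} for each miss of \FitF{} and charges every eviction to a token.
Tokens resemble the eviction chains of \cite{LV21}, but they do not rely on marking phases, which would lose a factor of two.
They can be viewed as an encoding of the layered structure of the paging work function, which underlies the $H_k$-competitive algorithms \cite{MS91, KP00, ACN00}.
Random priorities were combined with this structure by Brodal, Moruz, and Negoescu \cite{BMN15}, and the misses of \FitF{} are tracked online in the algorithms with predictions of \cite{SE24, CZT26}.
Lemma~\ref{lem:unsampled} is in the spirit of the sampling lemma of Karger, Klein, and Tarjan \cite{KKT95}.
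The lower bounds extend the classic adversary that reveals the pages of a phase gradually \cite{FKL91}.

Two questions are left open: the exact value of $\rho_k(M, \gamma)$ for a fixed $k$, and the optimal ratio in the $q$-query model, which we determine only up to a factor of about $M / (M - q)$.

\subsection{Paper's Organization}

Section~\ref{sec:measures} introduces an order-based version of the collective error.
Section~\ref{sec:alg} presents the algorithm and proves Theorem~\ref{thm:upper} together with its order-based version.
Theorem~\ref{thm:committee} is derived in Section~\ref{sec:committee}.
The lower bounds, which complete the proofs of the remaining results, appear in Section~\ref{sec:lower}.
Appendix~\ref{app:explicit} shows that our results have no analogue for explicit predictors.

\section{Measurements of Collective Errors} \label{sec:measures}

The error $\eta$ is sensitive to harmless distortions, such as adding $1$ to all predictions.
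The following measure ignores them.
A \emph{selection} consists of a set $G \subseteq [T]$ and a value $v_t \in \{ a_t^1, \dots, a_t^M \}$ for each $t \in G$.
It is \emph{ordered} if
\[
A_t(\sigma_t) < A_{t'}(\sigma_{t'}) \ \Longrightarrow \ v_t < v_{t'}
\qquad \text{for all } t, t' \in G \, .
\]
The \emph{ordinal error} $\hat{\eta}$ is the minimum of $T - |G|$ over all ordered selections.
It does not change when the same strictly increasing function is applied to all predictions.

Selecting a right prediction whenever one exists shows that $\hat{\eta} \leq \eta$.
The ordinal error is also at most the refined error of \cite{EKS21} for any one predictor $j$.
That measure counts the rounds in which $j$ is wrong and which belong to an \emph{inverted pair}, namely, a pair that violates the above implication for the values $v_t = a_t^j$.
Two right predictions never form an inverted pair, so deleting the counted rounds leaves an ordered selection.

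\begin{theorem} \label{thm:ordinal}
For every $b \in (0, 1]$, there exists an online algorithm $\OrdTok_b$, deterministic for $b = 1$, such that
\[
\cost(\OrdTok_b) \, \leq \, \Big( M + \ln \frac{1}{b} \Big) \cdot \OPT + b M \cdot (\hat{\eta} + k) \, .
\]
\end{theorem}

When $\hat{\eta} \geq \OPT$, the extra factor of $M$ adds only $\ln M$ to the competitive ratio.
For a single predictor, nothing is lost.
In particular, $\OrdTok_1$ then has regret at most $\hat{\eta} + k$, which strengthens the single predictor theorem of \cite{EKS21}.

\section{The Token Algorithm} \label{sec:alg}

The algorithm samples each request with probability $b$.
Each token points at a page that may be evicted.
It prefers sampled pages, and among them the one whose \emph{earliest remaining} prediction is furthest away.
If that page arrives at one of its predicted times, then every other candidate has used up one of its $M$ predictions, so this happens at most $M$ times per token.
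Sampling reduces the exposure to errors by a factor of $b$, and we show that its price is only $\ln(1 / b)$ per token.

\subsection{Definitions and Notations}

Let $F \subseteq [T]$ be the set of rounds in which \FitF{} misses, so $|F| = \OPT$.
The first $t$ rounds of \FitF{} form a furthest-in-the-future execution on the prefix $\sigma_1, \dots, \sigma_t$.
Hence $|F \cap [t]|$ is the optimal cost of this prefix, and an online algorithm can decide whether $t \in F$ as soon as it sees $\sigma_t$.

\subparagraph*{Items.}
An \emph{item} represents the stay of a page between two requests.
At the end of round $t \in [T]$, an item $x$ is born for page $\sigma_t$, with \emph{birth time} $B(x) = t$, \emph{expiry time} $E(x) = A_t(\sigma_t)$, and predictions $a_t^1, \dots, a_t^M$.
Each page $i \in C_1$ also has an \emph{initial} item with $B(x) = 0$, $E(x) = A_0(i)$, and the dummy prediction $1$.
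An item is \emph{live} from its birth until the beginning of round $E(x)$.
Between rounds, every page has at most one live item, and up to time $T$ every cached page has one.

At birth, item $x$ receives an independent uniform \emph{label} $\lambda(x) \in (0, 1)$.
We assume that the labels are distinct, which holds almost surely.
Let $S_u = \{ x : \lambda(x) \leq u \}$.
The items of $S_b$ are called \emph{sampled}.
For $\theta \geq 0$, the \emph{key} $\kappa_{\theta}(x)$ is the smallest prediction of $x$ that exceeds $\theta$, or $0$ if there is none.

\subparagraph*{Tokens.}
In each round $\tau \in F$, we create a \emph{token}, also named $\tau$.
A token \emph{holds} at most one item, and an item is held by at most one token.
At any moment, the \emph{pool} of token $\tau$ is
\[
P_{\tau} \, = \, \{ x : x \text{ is live, } B(x) < \tau \text{, and } x \text{ is not held by a token older than } \tau \} \, .
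\]
A token may take any item of its pool, even one that a younger token holds.

Algorithm~\ref{alg:tok} describes round $t$ of $\Tok_b$.
Ties are broken by page index.
For the analysis only, we continue through the virtual rounds $T + 1, \dots, T + n$, omitting lines~\ref{line:evict} and~\ref{line:birth}.
By the end of these rounds, all items have expired.

\begin{algorithm}[t]
\caption{Round $t$ of $\Tok_b$}
\label{alg:tok}
Delete the live item of page $\sigma_t$, if any (its holder, if any, now holds nothing)\;
If $t \in F$, then create token $t$, holding nothing\;
\For{each token $\tau$, from the oldest to the youngest}{
  \If{$\tau$ holds nothing and $P_{\tau} \neq \emptyset$}{
    \eIf{$P_{\tau} \cap S_b \neq \emptyset$}{
      Let $x \in P_{\tau} \cap S_b$ maximize $\kappa_t(x)$\label{line:choose}\;
    }{
      Let $x \in P_{\tau}$ minimize $\lambda(x)$\;
    }
    Give $x$ to $\tau$ (its previous holder, if any, now holds nothing)\;
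  }
}
If $\sigma_t \notin C_t$, then evict a cached page whose live item is held\label{line:evict}\;
Read the predictions and create the new item of page $\sigma_t$\label{line:birth}\;
\end{algorithm}

\begin{lemma} \label{lem:invariants}
The following properties hold.
\begin{enumerate}
\item An item that is held remains held until it expires, and pools only shrink.
\item Let $u \in [b, 1]$. If $P_{\tau} \cap S_u \neq \emptyset$ at the end of a round, then $\tau$ holds an item of $S_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
A live item leaves its holder only by passing to an older token, and all items with $B(x) < \tau$ are born before token $\tau$ is created.
This gives the first property.

Once the loop has processed $\tau$, neither its pool nor its item changes during the round.
So if $P_{\tau} \cap S_u \neq \emptyset$ at the end of the round, then $\tau$ holds some item $x$.
Since pools only shrink, $P_{\tau}$ also intersected $S_u$ when $\tau$ chose $x$.
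Either $x$ is sampled or it had the smallest label in the pool, and in both cases $\lambda(x) \leq u$.
\end{proof}

\subsection{Reducing Cost Analysis to Item Counting}

Say that token $\tau$ and item $x$ are \emph{adjacent} if $B(x) < \tau$.
For a set $S$ of items, let $\nu_t(S)$ be the size of a maximum matching between the tokens of $F \cap [t]$ and the items of $S$ that are live at the end of round $t$.
Set $\nu_0 \equiv 0$.
The function $\nu_t$ is determined by the instance and does not depend on the labels.

\begin{lemma} \label{lem:matching}
For every $u \in [b, 1]$, exactly $\nu_t(S_u)$ items of $S_u$ are held at the end of round $t$.
\end{lemma}

\begin{proof}
The held items of $S_u$ and their holders form a matching, say of size $h$.
If it covers all tokens, then it is maximum.
Otherwise, let $\tau$ be the youngest token that does not hold an item of $S_u$.
Let $X$ be the set of live items $x \in S_u$ with $B(x) < \tau$, and let $Y$ be the set of tokens younger than $\tau$.
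Every edge has an endpoint in $X \cup Y$, so $\nu_t(S_u) \leq |X| + |Y|$.

By Lemma~\ref{lem:invariants}, $P_{\tau} \cap S_u = \emptyset$, so every item of $X$ is held by a token older than $\tau$.
Every token of $Y$ holds an item of $S_u$.
Hence $|X| + |Y| \leq h$.
\end{proof}

An item $x$ is \emph{paid} if it is held at the end of round $E(x) - 1$.
In that case, we say that its holder \emph{pays} for it.

\begin{lemma} \label{lem:paid}
The eviction in line~\ref{line:evict} is always possible, and the number of misses is at most the number of paid items.
\end{lemma}

\begin{proof}
Fix $t \in [T]$ and consider a live item $x$ whose page is not in the cache of \FitF{} at the end of round $t$.
This page was evicted by \FitF{} in a round $\tau \in F$ with $B(x) < \tau \leq t$.
Different live items yield different rounds, so some matching covers all but at most $k$ live items.
By Lemma~\ref{lem:matching} with $u = 1$, at most $k$ live items are not held at the end of round $t$, and the newborn item is one of them.
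If $\sigma_t \notin C_t$, then the $k$ pages of $C_t$ have $k$ other live items, so one of those is held.

Charge each miss to the live item of the evicted page.
This item is paid by Lemma~\ref{lem:invariants}.
It is charged only once, because its page stays out of the cache until the item expires.
\end{proof}

\subsection{Counting the Unsampled Items}

\begin{lemma} \label{lem:unsampled}
The expected number of paid items that are not sampled is at most $\OPT \cdot \ln(1 / b)$.
\end{lemma}

\begin{proof}
For an item $x$ and $u \in (0, 1]$, define
\[
D_x(u) \, = \, \nu_{E(x) - 1}(S_u \cup \{ x \}) - \nu_{E(x) - 1}(S_u \setminus \{ x \}) \, \in \, \{ 0, 1 \} \, .
\]
The function $D_x$ is determined by the labels of the other items, so it is independent of $\lambda(x)$.

Suppose that $\lambda(x) = u > b$.
Then $S_u \setminus \{ x \} = S_{u'}$ for some $u' \in [b, u)$.
Applying Lemma~\ref{lem:matching} to $u$ and to $u'$ shows that $x$ is paid if and only if $D_x(u) = 1$.
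Therefore,
\begin{equation} \label{eq:integral}
\Pr(x \text{ is paid and not sampled}) \, = \, \int_b^1 \Ex[D_x(u)] \, du \, .
\end{equation}

Now fix $u$ and follow the size of the maximum matching between the tokens and the live items of $S_u$.
It starts at $0$ and is never negative.
A new token increases it by at most $1$.
A birth does not change it, because the newborn item is not adjacent to any existing token.
The expiry of $x$, which is the first event of its round, decreases it by $D_x(u)$ if $x \in S_u$ and does not change it otherwise.
Hence
\[
\sum_x 1_{\lambda(x) \leq u} \cdot D_x(u) \, \leq \, |F| \, = \, \OPT \, .
\]
Taking expectations and using independence, we get $\sum_x \Ex[D_x(u)] \leq \OPT / u$.
The lemma follows by summing \eqref{eq:integral} over all items.
\end{proof}

\subsection{Counting the Sampled Items}

Call an item \emph{correct} if it is not initial and its expiry time is one of its predictions.
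Exactly $\eta + k$ items are not correct.

\begin{lemma} \label{lem:sampled}
Each token pays for at most $M$ correct sampled items.
\end{lemma}

\begin{proof}
Let $x_1, \dots, x_m$ be these items for token $\tau$, in order of expiry, and let $t_i$ be the round in which $\tau$ chose $x_i$.
Since $\tau$ holds $x_i$ until it expires,
\[
t_1 < E(x_1) \leq t_2 < E(x_2) \leq \cdots \leq t_m < E(x_m) \, .
\]
Pools only shrink, so $x_m$ was a sampled item of $P_{\tau}$ at each of these choices.
As $x_m$ is correct, it has a prediction that exceeds $t_i$.
As $x_i$ is correct, $\kappa_{t_i}(x_i) \leq E(x_i)$.
The choice of $x_i$ thus gives
\[
t_i \, < \, \kappa_{t_i}(x_m) \, \leq \, \kappa_{t_i}(x_i) \, \leq \, E(x_i) \, .
\]
So each of the $m$ disjoint intervals $(t_i, E(x_i)]$ contains a prediction of $x_m$, and $m \leq M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:paid}, it suffices to count the paid items.
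In expectation, at most $\OPT \cdot \ln(1 / b)$ of them are not sampled (Lemma~\ref{lem:unsampled}).
At most $M \cdot \OPT$ of them are sampled and correct (Lemma~\ref{lem:sampled}).
Finally, the expected number of sampled items that are not correct is $b (\eta + k)$.
\end{proof}

\subsection{Private Clocks for the Ordinal Error}

Lemmas~\ref{lem:invariants}--\ref{lem:unsampled} do not depend on which sampled item is chosen in line~\ref{line:choose}.
Algorithm $\OrdTok_b$ changes only this choice.
Each token $\tau$ keeps a private \emph{clock} $\theta$, initially $0$.
When it has to choose from $P_{\tau} \cap S_b$, it first \emph{resets} $\theta$ to $0$ if no item of this set has a prediction above $\theta$.
It then chooses an item $x$ of this set that maximizes $\kappa_{\theta}(x)$; note that $\kappa_{\theta}(x) > \theta$.
If $x$ expires while $\tau$ holds it, then the clock advances to $\kappa_{\theta}(x)$.
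The clock does not change otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
Fix an ordered selection with $|G| = T - \hat{\eta}$.
An item $x$ is \emph{selected} if $B(x) \in G$, and we then write $v(x) = v_{B(x)}$.
Fix a token $\tau$ and split its lifetime into \emph{passes} at its resets.
Let $x_1, \dots, x_m$ be the sampled items that it pays for in one pass, and let $0 = \theta_0 < \theta_1 < \cdots < \theta_m$ be the clock values in this pass, so $\theta_i = \kappa_{\theta_{i - 1}}(x_i)$.

First, $m \leq M$.
Indeed, $x_m$ was in the pool when $x_i$ was chosen and has the prediction $\theta_m > \theta_{i - 1}$.
Hence $\kappa_{\theta_{i - 1}}(x_m) \in (\theta_{i - 1}, \theta_i]$ for every $i \in [m]$, and these are $m$ distinct predictions of $x_m$.

Call the pass \emph{clean} if $x_1, \dots, x_m$ are all selected.
We claim that throughout a clean pass, every selected item $y \in P_{\tau}$ satisfies $v(y) > \theta$.
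This is clear for $\theta = 0$.
If it holds when $x_i$ is chosen, then $v(x_i) > \theta_{i - 1}$, so $\theta_i \leq v(x_i)$.
Every selected item $y$ that outlives $x_i$ then satisfies $v(y) > v(x_i) \geq \theta_i$, which proves the claim.
Consequently, if a clean pass ends with a reset, then no selected sampled item is left in $P_{\tau}$.

Let $w_{\tau}$ be the number of unselected sampled items that $\tau$ pays for.
Every pass before the first clean one contains such an item, and after the first clean pass, all sampled items that $\tau$ pays for are unselected.
So $\tau$ pays for at most $M + M w_{\tau}$ sampled items.
Since $\Ex[\sum_{\tau} w_{\tau}] \leq b (\hat{\eta} + k)$, the theorem follows from Lemmas~\ref{lem:paid} and~\ref{lem:unsampled}.
\end{proof}

\section{Predictors of Unknown Accuracy} \label{sec:committee}

We use the following result of Blum and Burch, which is applied to paging also in \cite{Wei20, EKS21}.

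\begin{theorem}[\cite{BB00}] \label{thm:bb}
Given $Q \geq 2$ deterministic online paging algorithms and $0 < \epsilon < 1/4$, there exists a randomized online paging algorithm whose cost is at most $(1 + 2 \epsilon) \cost^* + O(\epsilon^{-1} k \log Q)$, where $\cost^*$ is the smallest cost of the $Q$ algorithms on the instance.
\end{theorem}

Since no cost exceeds $T$, taking $\epsilon = \sqrt{k \log Q / T}$ gives the bound $\cost^* + O(\sqrt{k T \log Q})$.
If this $\epsilon$ is at least $1/4$, then the bound holds trivially.
It extends to randomized algorithms by conditioning on their coins, as the expected minimum of the costs is at most the minimum of their expectations.

\begin{proof}[Proof of Theorem~\ref{thm:committee}]
Fix $J$ and $r$.
In each round, at most $\lfloor |J| / r \rfloor$ values are each predicted by at least $r$ members of $J$.
Padding this list arbitrarily defines $\lfloor |J| / r \rfloor$ virtual predictors whose collective error is at most $\eta_{J, r}$.
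Run $\Tok_b$ with them for every $b \in \{ 1/T, 2/T, \dots, 1 \}$.
Rounding $b$ up to this grid does not increase $\ln(1 / b)$ and increases $b \cdot \eta_{J, r}$ by at most $1$.
By Theorem~\ref{thm:upper}, one of these runs has cost at most
\[
\big( \lfloor |J| / r \rfloor + \varphi(\eta_{J, r} / \OPT) \big) \cdot \OPT + k + 1 \, .
\]
It remains to combine the at most $2^M M T$ runs using Theorem~\ref{thm:bb}.
\end{proof}

The same proof applies to any smaller family of committees.
One may also add the algorithms $\OrdTok_b$ and an $H_k$-competitive algorithm to the combination.

\section{Lower Bounds} \label{sec:lower}

Our instances have $n = k + c$ pages for some $c \geq 1$, so exactly $c$ pages are out of the cache at any time.
Page $n$ is the \emph{filler}.
The other pages are \emph{ordinary} and are split into two \emph{sides}, each of size at least $\lfloor k / 2 \rfloor$.

An instance consists of \emph{phases}, in which the two sides take turns being \emph{active}.
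A phase consists of \emph{sweeps} of $n$ rounds each.
The first round of a sweep requests the filler.
It is followed by one \emph{slot} for each ordinary page, in a fixed order in which the inactive side comes first.
The slot of page $p$ requests $p$, unless $p$ is \emph{skipped} in this sweep, in which case it requests the filler.

Let $U_i$ be the set of pages skipped in sweep $i$ of a phase.
A phase with $L + 1$ sweeps always satisfies
\[
U_0 \supseteq U_1 \supseteq \cdots \supseteq U_L \supsetneq U_{L + 1} = \emptyset
\qquad \text{and} \qquad |U_L| \geq c \, ,
\]
where $U_0$ is a predetermined subset of the active side.

\begin{lemma} \label{lem:opt}
An instance with $P$ phases satisfies $c P \leq \OPT \leq c (P + 1)$.
\end{lemma}

\begin{proof}
The last sweep of a phase requests all $k + c$ pages and thus forces $c$ misses.
For the upper bound, choose $c$ pages of $U_L$ in each phase and keep them out of the cache until their slots in its last sweep.
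When such a page is requested, evict one of the pages chosen for the next phase (in the last phase, any page that has already been served in this sweep).
The chosen pages lie on the currently inactive side, so their slots in this sweep have passed.
This costs $c$ misses per phase, plus at most $c$ to adapt the initial cache.
\end{proof}

All predictors are right on every request for the filler.
Since each sweep begins with the filler, these predictions reveal nothing about later sweeps.
When an ordinary page is requested in a sweep that is not the last of its phase, all predictors announce its slot in the next sweep.
This is right because the skipped sets decrease.
Any slot of page $p$ that would fall after round $T$ is replaced by the virtual time $T + p$.
It remains to specify the skipped sets and the predictions for ordinary pages in the last sweep of each phase.

\subsection{Full Information Access Model} \label{sec:lower-full}

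Each phase is given in advance a \emph{profile} of integers $\lfloor k / 2 \rfloor \geq s_0 \geq s_1 \geq \cdots \geq s_L = c$.
Set $s_i = 0$ for $i > L$.
For $i \in [L]$, the set $U_i$ is a uniformly random subset of $U_{i - 1}$ of size $s_i$, drawn with fresh randomness.
When ordinary page $p$ is requested in the last sweep of the preceding phase, predictor $j$ announces the slot of $p$ in sweep $\min \{ j, L + 1 \}$ of this phase.
These predictions are deterministic.

\begin{lemma} \label{lem:phase}
Each phase contributes at most $s_M$ to $\eta$.
The expected number of misses of any online algorithm during the phase is at least
\[
c \cdot \Big( 1 + \sum_{i = 1}^{L} \Big( 1 - \frac{s_i}{s_{i - 1}} \Big) \Big) \, .
\]
\end{lemma}

\begin{proof}
Only the predictions for the first request of an ordinary page in a phase can be wrong.
They are all wrong only if the page is skipped in the first $M$ sweeps, and there are $s_M$ such pages.

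Condition on the coins of the algorithm and on all skipped sets before sweep $i$.
This determines everything that the algorithm has seen before this sweep, and hence its $c$ uncached pages.
Each of them is requested during the sweep with probability $1 - s_i / s_{i - 1}$ if it belongs to $U_{i - 1}$, and with probability $1$ otherwise.
Its first such request is a miss.
The lemma follows by summing over $i = 1, \dots, L + 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bounds follow from Theorem~\ref{thm:upper} and from the existence of an $H_k$-competitive algorithm \cite{MS91}.

For the lower bounds, we use $P \to \infty$ phases of bounded length and ensure that $\eta \leq \gamma c P$.
By Lemma~\ref{lem:opt}, every resulting instance has $\eta \leq \gamma \cdot \OPT$ and $\OPT = (1 + o(1)) c P = \Omega(T)$.
If the expected number of misses is at least $(\alpha - o(1)) c P$, then by averaging, the competitive ratio is at least $\alpha$, even with an additive term of $o(T)$.
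In the first three cases below, the profiles do not depend on $k$, so they are available for all sufficiently large $k$.
Let $R$ be a large integer.

\emph{Randomized algorithms, $\gamma \geq 1$.}
Let $g = \lfloor \gamma c \rfloor$ and give every phase the profile
\[
g R^M, \ g R^{M - 1}, \ \dots, \ g R, \ g, \ g - 1, \ \dots, \ c \, .
\]
Then $s_M = g \leq \gamma c$, and Lemma~\ref{lem:phase} gives
$\alpha = 1 + M (1 - 1/R) + H_g - H_c$.
This tends to $M + 1 + \ln \gamma$ as $R, c \to \infty$.

\emph{Randomized algorithms, $\gamma < 1$.}
Let $c = 1$.
Give $\lfloor \gamma P \rfloor$ phases the profile $R^M, \dots, R, 1$, which has $s_M = 1$.
Give the others the profile $R^{M - 1}, \dots, R, 1$, which has $s_M = 0$.
We get $\alpha = 1 + (M - 1 + \gamma)(1 - 1/R)$, which tends to $M + \gamma$.

\emph{Deterministic algorithms.}
Let $c = 1$ and use profiles of the form $M + g, M + g - 1, \dots, 1$, which have $M + g$ sweeps and $s_M = g$.
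Instead of drawing $U_i$ at random, obtain it from $U_{i - 1}$ by removing the page that is uncached before sweep $i$, or an arbitrary page if that one is not in $U_{i - 1}$.
The algorithm then misses in every sweep.
Choose $g \in \{ \lfloor \gamma \rfloor, \lceil \gamma \rceil \}$ for each phase so that these values sum to $\lfloor \gamma P \rfloor$.
This gives $\alpha = M + \gamma$.

\emph{Arbitrary $k \geq 2$.}
Let $c = 1$ and use the profile $2^L, \dots, 2, 1$ with
\[
L \, = \, \min \big\{ \lfloor \log_2 \lfloor k / 2 \rfloor \rfloor, \ M - 1 + \lfloor \log_2 (1 + \gamma) \rfloor \big\} \, .
\]
If $L < M$, then $s_M = 0$.
Otherwise, $\gamma \geq 1$ and $s_M = 2^{L - M} \leq (1 + \gamma) / 2 \leq \gamma$.
We get $\alpha = 1 + L / 2 = \Omega(\min \{ M + \log(1 + \gamma), \log k \})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quorum}]
The upper bound follows from Theorem~\ref{thm:committee} with $J = [M]$, since $\varphi(\gamma) \leq \gamma$.
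For the lower bound, take the instances above with $\lfloor M / r \rfloor$ predictors and $\gamma = 0$, and replace each predictor by at least $r$ copies, for a total of $M$.
\end{proof}

\subsection{Bandit and Limited Access Models}

Here we let the predictions be independent and make the earliest of them come true.
A prediction that was not read may then bring the page back in any sweep.

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Let $c = 1$, let $|U_0| = N = \lfloor k / 2 \rfloor$, and fix $\mu > 0$.
For each phase, each $p \in U_0$, and each $j \in [M]$, let $Z_p^j$ be the ceiling of an independent exponential random variable with rate $\mu$.
Define
\[
U_i \, = \, \{ p \in U_0 : \min_j Z_p^j > i \} \, ,
\]
so the phase has $D = \max_p \min_j Z_p^j$ sweeps.
In the last sweep of the preceding phase, predictor $j$ announces for $p \in U_0$ its slot in sweep $Z_p^j$, computed as if the phase lasted that long.
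For the other ordinary pages, all predictors announce the slot in sweep $1$.
We stop after a fixed total of $W$ sweeps, so $T = n W$.
Some predictor is right in every round, hence $\eta = 0$.

Fix the coins of the algorithm, and condition on the skipped sets and on the predictions that it has read before sweep $i$ of some phase.
Let $p$ be its uncached page.
If $p \notin U_{i - 1}$, then $p$ is requested in this sweep.
Otherwise, at least $M - q$ of the variables $Z_p^j$ of this phase were not queried.
The conditioning constrains each of them only by $Z_p^j > i - 1$, so they remain independent and each equals $i$ with probability $1 - e^{-\mu}$.
In both cases, the algorithm misses in this sweep with probability at least $1 - e^{-(M - q) \mu}$.
Its expected cost is thus at least $(1 - e^{-(M - q) \mu}) W$.

By Lemma~\ref{lem:opt}, $\OPT$ exceeds the number of phases that were started by at most $1$.
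The phase lengths are independent and identically distributed, so the elementary renewal theorem gives $\Ex[\OPT] \leq (1 + o(1)) W / \Ex[D]$ as $W \to \infty$.
Since $D$ is at least the maximum of $N$ independent exponential random variables with rate $M \mu$, we have $\Ex[D] \geq H_N / (M \mu)$.
The competitive ratio is therefore at least
\[
\frac{1 - e^{-(M - q) \mu}}{M \mu} \cdot H_N \, ,
\]
and the theorem follows by letting $\mu \to 0$.
\end{proof}

\appendix

\section{Explicit Predictors} \label{app:explicit}

An explicit predictor reveals a sequence $\pi \in [n]^T$ before the first round.
As shown in \cite{EKS21}, it can be converted into a NAT predictor with at most twice as many errors.
No such conversion preserves collective accuracy.

\begin{lemma}
Let $k \geq 2$.
Every randomized online algorithm has competitive ratio at least $H_{\lfloor k / 2 \rfloor}$ on instances with two explicit predictors such that $\sigma_t \in \{ \pi_t^1, \pi_t^2 \}$ for all $t \in [T]$.
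\end{lemma}

\begin{proof}
Use the request sequences of Section~\ref{sec:lower-full} with $c = 1$ and the profile $N, N - 1, \dots, 1$, where $N = \lfloor k / 2 \rfloor$.
Let $\pi^1$ predict the filler in every round and let $\pi^2$ predict that no page is ever skipped.
Every request agrees with one of them.
Both sequences are deterministic, so the argument of Lemma~\ref{lem:phase} applies and gives $H_N$ expected misses per phase.
By Lemma~\ref{lem:opt}, $P$ phases cost the offline optimum at most $P + 1$.
\end{proof}

\begin{thebibliography}{EKMM24}

\bibitem[ABE+23]{ABE23}
A.~Antoniadis, J.~Boyar, M.~Eli\'{a}\v{s}, L.~M. Favrholdt, R.~Hoeksma, K.~S. Larsen, A.~Polak, and B.~Simon.
Paging with succinct predictions.
In \emph{ICML}, 2023.

\bibitem[ACE+20]{ACE20}
A.~Antoniadis, C.~Coester, M.~Eli\'{a}\v{s}, A.~Polak, and B.~Simon.
Online metric algorithms with untrusted predictions.
In \emph{ICML}, 2020.

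\bibitem[ACE+23]{ACE23}
A.~Antoniadis, C.~Coester, M.~Eli\'{a}\v{s}, A.~Polak, and B.~Simon.
Mixing predictions for online metric algorithms.
In \emph{ICML}, 2023.

\bibitem[ACN00]{ACN00}
D.~Achlioptas, M.~Chrobak, and J.~Noga.
Competitive analysis of randomized paging algorithms.
\emph{Theoretical Computer Science}, 234(1--2):203--218, 2000.

\bibitem[AGKP22]{AGKP22}
K.~Anand, R.~Ge, A.~Kumar, and D.~Panigrahi.
Online algorithms with multiple predictions.
In \emph{ICML}, 2022.

\bibitem[BB00]{BB00}
A.~Blum and C.~Burch.
On-line learning and the metrical task system problem.
\emph{Machine Learning}, 39(1):35--58, 2000.

\bibitem[Bel66]{Bel66}
L.~A. Belady.
A study of replacement algorithms for a virtual-storage computer.
\emph{IBM Systems Journal}, 5(2):78--101, 1966.

\bibitem[BMN15]{BMN15}
G.~S. Brodal, G.~Moruz, and A.~Negoescu.
OnlineMin: A fast strongly competitive randomized paging algorithm.
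\emph{Theory of Computing Systems}, 56(1):22--40, 2015.

\bibitem[CE25]{CE25}
M.~G. Co\c{s}a and M.~Eli\'{a}\v{s}.
Learning-augmented algorithms for MTS with bandit access to multiple predictors.
arXiv:2506.05479, 2025.

\bibitem[CZT+26]{CZT26}
P.~Chen, H.~Zhao, X.~Tang, Y.~Wang, and S.~Deng.
Towards optimal robustness in learning-augmented paging.
In \emph{ICML}, 2026. arXiv:2606.01342.

\bibitem[EKMM24]{EKMM24}
M.~Eli\'{a}\v{s}, H.~Kaplan, Y.~Mansour, and S.~Moran.
Learning-augmented algorithms with explicit predictors.
arXiv:2403.07413, 2024.

\bibitem[EKS21]{EKS21}
Y.~Emek, S.~Kutten, and Y.~Shi.
Online paging with a vanishing regret.
In \emph{ITCS}, 2021. arXiv:2011.09439.

\bibitem[FKL+91]{FKL91}
A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young.
Competitive paging algorithms.
\emph{Journal of Algorithms}, 12(4):685--699, 1991.

\bibitem[GP19]{GP19}
S.~Gollapudi and D.~Panigrahi.
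Online algorithms for rent-or-buy with expert advice.
In \emph{ICML}, 2019.

\bibitem[KKT95]{KKT95}
D.~R. Karger, P.~N. Klein, and R.~E. Tarjan.
A randomized linear-time algorithm to find minimum spanning trees.
\emph{Journal of the ACM}, 42(2):321--328, 1995.

\bibitem[KP00]{KP00}
E.~Koutsoupias and C.~H. Papadimitriou.
Beyond competitive analysis.
\emph{SIAM Journal on Computing}, 30(1):300--317, 2000.

\bibitem[LV21]{LV21}
T.~Lykouris and S.~Vassilvitskii.
Competitive caching with machine learned advice.
\emph{Journal of the ACM}, 68(4), 2021.

\bibitem[MS91]{MS91}
L.~A. McGeoch and D.~D. Sleator.
A strongly competitive randomized paging algorithm.
\emph{Algorithmica}, 6:816--825, 1991.

\bibitem[Opt26]{OCRS26}
Optimal consistency, robustness, and smoothness for learning-augmented caching.
arXiv:2612.49603.

\bibitem[Roh20]{Roh20}
D.~Rohatgi.
Near-optimal bounds for online caching with machine learned advice.
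In \emph{SODA}, 2020.

\bibitem[SE24]{SE24}
K.~A. Sadek and M.~Eli\'{a}\v{s}.
Algorithms for caching and MTS with reduced number of predictions.
In \emph{ICLR}, 2024.

\bibitem[ST85]{ST85}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
\emph{Communications of the ACM}, 28(2):202--208, 1985.

\bibitem[Wei20]{Wei20}
A.~Wei.
Better and simpler learning-augmented online caching.
In \emph{APPROX/RANDOM}, 2020.

\end{thebibliography}

\end{document}
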